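# Disjoint Languages Whose Larger Unions Are Almost Never Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that receives a mixture of several languages may be asked to name the mixture, or to name each of its components (to identify it *discerningly*). Jain, Ng and Tay constructed, for each $n$, a class of disjoint languages whose unions of at most $n$ members are discerningly identifiable, while each machine fails on *some* union of $n+1$ members. We construct an infinite class of disjoint languages with the same positive property, for which each machine fails on *all but finitely many* unions of more than $n$ members. This holds even for behaviourally correct identification with a bounded number of errors, and it is best possible. More generally, any simplicial complex can be prescribed as the family of learnable unions. We also determine the oracles that overcome this obstacle: such a class exists against explanatory learners with oracle $A$ if and only if $A$ is not of PA degree. Finally, against an arbitrary oracle, we give a class of disjoint recursive languages whose unions of at most $n$ members are discerningly identifiable, but which has no infinite subclass with learnable unions of $n+1$ members.

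*Key words:* Inductive inference, Unions of languages, Simplicial complexes, PA degrees

## 1 Introduction

In Gold's model of learning [Gol67], a machine reads an enumeration of a recursively enumerable language and conjectures a grammar after each datum. It succeeds if its conjectures settle on a correct grammar. When the data come from several sources at once, the machine reads an enumeration of a union of languages. Learning of such unions was studied by Wright [Wri89] and by Shinohara and Arimura [SA00].

Jain, Ng and Tay [JNT07] introduced discerning identification, in which each component of the union has to be named. Their main theorem gives, for each $n$, a class of pairwise disjoint languages whose unions of at most $n$ members are discerningly identifiable, although no machine identifies all unions of at most $n+1$ members. Their class contains, for each machine, a group of $n+1$ languages designed to defeat it. Unions of arbitrarily many languages from different groups remain learnable.

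Related questions have been studied in other settings. Jain and Kinber [JK07] considered learners that cover a mixture by a prescribed number of grammars. Belanger, Gao, Jain, Li and Stephan [BGJLS20] considered languages that are unions of classes of a recursively enumerable equivalence relation. Apsītis, Freivalds, Simanovskis and Smotrovs [AFSS01] asked which patterns of learnable and unlearnable unions can occur, for unions of *classes* rather than of languages. The result closest to ours is the hierarchy theorem of [JNT07].

We show that the passage from $n$ to $n+1$ languages can destroy learnability almost everywhere. There is an infinite class of disjoint languages whose unions of at most $n$ members are discerningly identifiable, and such that *every machine identifies only finitely many unions of more than $n$ members* (Theorem 10). No stronger conclusion of this kind is possible, since every finite collection of languages is learnable. The failure persists if the machine may change its grammar forever and make a bounded number of errors, with a bound that depends on the input.

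The number of components has no special role in the proof. Any family of finite sets that is closed under subsets can be prescribed as the family of learnable combinations (Theorem 11). One machine does all the required learning, for all such families. It merely counts how many intervals of a fixed partition of the natural numbers it has seen in full.

We then determine the limits of this phenomenon. A class as above exists against explanatory learners with oracle $A$ exactly when $A$ is not of PA degree (Corollary 17). Such a class cannot have a recursive member, and its small unions cannot be learned with a constant number of mind changes. The bound on errors cannot be dropped, and the arithmetical complexity of our list of grammars cannot be lowered (Proposition 18).

Finally, a slightly weaker conclusion holds against every oracle, with recursive languages and with no bound on the finite number of errors. After finitely many languages are removed from the class, a given learner fails on every union of more than $n$ of the remaining ones (Corollary 20).

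## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory and [JNT07] for learning. $N$ is the set of natural numbers and $N^+=N-\{0\}$. We fix an acceptable numbering $\varphi$, and $W_p$ is the domain of $\varphi_p$. A *language* is a recursively enumerable (r.e.) set, and $p$ is a *grammar* for $W_p$. The finite part of $W_p$ enumerated within $s$ steps is $W_{p,s}$. We fix a recursive function $pad$ with $W_{pad(p,z)}=W_p$ and $pad(p,z)>z$.

$D_u$ is the finite set with canonical index $u$, so that $u=\sum_{x\in D_u}2^x$ and $D_0=\emptyset$. Tuples are coded by recursive bijections $\langle\cdots\rangle$ that are increasing in each argument. In particular $\langle j,y,t\rangle\ge j$. We write $[0,j)$ for $\{0,\dots,j-1\}$, and $\subset$ for proper inclusion. We write $X=^cY$ if the symmetric difference of $X$ and $Y$ has at most $c$ elements, and $X=^*Y$ if it is finite. $K$ is the halting problem and $A'$ is the jump of $A$.

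SEQ is the set of finite sequences of elements of $N\cup\{\#\}$, and a *text* is an infinite sequence of such elements. The set of numbers occurring in a sequence or text is its $content$. A text $T$ is *for* $L$ if $content(T)=L$, and $T[m]$ is its initial segment of length $m$. A sequence $\sigma$ is *over* $X$ if $content(\sigma)\subseteq X$.

A *learner* is a total function from SEQ to $N$. A *machine* is a recursive learner, and an *$A$-machine* is an $A$-recursive learner.

**Definition 1** (Parts (a)–(c): [Gol67, Cas99, CL82, OW82]) A learner $M$ identifies a language $L$ under one of the following criteria if the stated condition holds for every text $T$ for $L$.

(a) $\mathbf{TxtEx}$: the conjectures $M(T[m])$ converge to a grammar for $L$.

(b) $\mathbf{TxtFex}^*$: the set $\{M(T[m])\mid m\in N\}$ is finite, and $W_{M(T[m])}=^*L$ for all but finitely many $m$.

(c) $\mathbf{TxtBc}^a$, for $a\in N\cup\{*\}$: $W_{M(T[m])}=^aL$ for all but finitely many $m$.

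(d) $\mathbf{TxtBc}^{bd}$: there is $c\in N$, which may depend on $T$, such that $W_{M(T[m])}=^cL$ for all but finitely many $m$.

For a criterion $\mathcal J$, let $\mathcal J(M)$ be the class of languages that $M$ identifies under $\mathcal J$. Then
$$\mathbf{TxtEx}(M)\subseteq\mathbf{TxtFex}^*(M)\subseteq\mathbf{TxtBc}^{bd}(M)\subseteq\mathbf{TxtBc}^*(M),$$
and $\mathbf{TxtBc}^a(M)\subseteq\mathbf{TxtBc}^{bd}(M)$ for every $a\in N$.

We need three forms of the locking sequence lemma of Blum and Blum [BB75].

**Lemma 2** *Let $M$ be a learner.*

*(a) If $L\in\mathbf{TxtBc}^{bd}(M)$, there are $\sigma$ over $L$ and $c\in N$ such that $W_{M(\sigma\tau)}=^cL$ for all $\tau$ over $L$.*

*(b) If $L\in\mathbf{TxtFex}^*(M)$, there are $\sigma$ over $L$ and $c\in N$ such that $M(\sigma\tau)\le c$ for all $\tau$ over $L$.*

*(c) If $L\in\mathbf{TxtBc}^*(M)$, there is $\sigma$ over $L$ such that $W_{M(\sigma\tau)}=^*L$ for all $\tau$ over $L$.*

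**Proof.** Suppose that the conclusion of one of the parts fails. Fix a text $T$ for $L$, and let $\sigma_0$ be empty. Given $\sigma_c$, choose $\tau_c$ over $L$ that violates the conclusion for $\sigma_c$ and $c$, and let $\sigma_{c+1}=\sigma_c\tau_cT(c)$. The limit of these sequences is a text for $L$. The conjectures $M(\sigma_c\tau_c)$ show that $M$ fails on this text under the corresponding criterion. ∎

**Definition 3** A total function $f$ is *diagonally non-recursive* if $f(y)\ne\varphi_y(y)$ whenever $\varphi_y(y)$ is defined. An oracle is *DNR* if it computes such a function. It is *PA* if it computes one with values in $\{0,1\}$.

The PA oracles are those that compute a complete consistent extension of Peano arithmetic; see [JS72]. The empty set is not DNR. The following result is used only for learners with oracles.

**Theorem 4** [Joc89] *An oracle that computes a diagonally non-recursive function with finite range is PA.*

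## 3 Identification of Unions of Languages

A *disjoint class* is a class of pairwise disjoint nonempty languages.

**Definition 5** [JNT07] Let $\mathcal L$ be a class of languages and $n\in N^+$.

(a) $\mathcal L^n$ is the class of unions of at most $n$ members of $\mathcal L$, and $\mathcal L^*=\bigcup_n\mathcal L^n$.

(b) $\mathcal L\in\mathbf U^n\mathbf{TxtEx}$ if $\mathcal L^n\subseteq\mathbf{TxtEx}(M)$ for some machine $M$.

(c) A *representation index set* of a finite class $\mathcal L'$ is a set consisting of exactly one grammar for each member of $\mathcal L'$. A machine *discerningly identifies* the union of $\mathcal L'$ if, on every text for this union, it converges to some $u$ such that $D_u$ is a representation index set of $\mathcal L'$.

(d) $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$ if one machine discerningly identifies the union of every $\mathcal L'\subseteq\mathcal L$ with at most $n$ members.

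Clearly $\mathbf{DU}^n\mathbf{TxtEx}\subseteq\mathbf U^n\mathbf{TxtEx}$. For a disjoint class, $\mathcal L^*-\mathcal L^n$ consists of the finite unions of more than $n$ members. The theorem that we strengthen is the following.

**Theorem 6** [JNT07, Theorem 20] *For every $n\in N^+$, some disjoint class belongs to $\mathbf{DU}^n\mathbf{TxtEx}-\mathbf U^{n+1}\mathbf{TxtEx}$.*

We allow more general restrictions on the components of a union.

**Definition 7** A *(simplicial) complex* is a nonempty family $\Delta$ of finite subsets of $N$ that is closed under subsets. Its members are *faces*, and all other finite sets are *non-faces*. $\Delta_n$ is the complex of all sets with at most $n$ elements.

Partition $N$ into consecutive intervals $B_0,B_1,\dots$, called *blocks*, where $B_k$ has $k+2$ elements. Write
$$B_k=\{b(k,0),\dots,b(k,k+1)\}$$
in increasing order. The *counting machine* outputs, on input $\sigma$, the number of blocks included in $content(\sigma)$.

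For languages $L_0,L_1,\dots$ and a finite set $S$, let $L(S)=\bigcup_{i\in S}L_i$.

**Definition 8** A *$\Delta$-system* is a sequence $L_0,L_1,\dots$ of pairwise disjoint infinite languages with the following property. For every face $S$, the number $u$ of blocks included in $L(S)$ is finite, and $D_u$ is a representation index set of $\{L_i\mid i\in S\}$.

**Proposition 9** *For every $\Delta$-system, the counting machine discerningly identifies $L(S)$ for all faces $S$. In particular, the languages of a $\Delta_n$-system form a class in $\mathbf{DU}^n\mathbf{TxtEx}$.*

**Proof.** On a text for $L(S)$, the output converges to the number of blocks included in $L(S)$. ∎

## 4 Hierarchy Results

Our main result replaces failure on one union by failure on almost all unions.

**Theorem 10** *For every $n\in N^+$, there is an infinite disjoint class $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$ such that, for every machine $M$,*
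$$\mathbf{TxtBc}^{bd}(M)\cap(\mathcal L^*-\mathcal L^n)\quad\text{is finite.}$$
*Moreover, $\mathcal L=\{W_{g(i)}\mid i\in N\}$ for some function $g\le_TK'$.*

By Proposition 9, this is the case $\Delta=\Delta_n$, $A=\emptyset$ of part (a) of the next theorem.

**Theorem 11** *Let $\Delta$ be a complex and $A$ an oracle.*

*(a) If $A$ is not DNR, there is a $\Delta$-system such that every $A$-machine $\mathbf{TxtBc}^{bd}$-identifies $L(S)$ for only finitely many non-faces $S$.*

*(b) If $A$ is not PA, there is a $\Delta$-system such that every $A$-machine $\mathbf{TxtFex}^*$-identifies $L(S)$ for only finitely many non-faces $S$.*

*In both parts, if $\Delta$ is recursive, then $L_i=W_{g(i)}$ for a function $g\le_TA''$.*

The proof uses two familiar ideas. Languages describe their own grammars through the Recursion Theorem, as in the proof of Theorem 6. An r.e. set of irrelevant data masks the relevant data, as in the standard unlearnable class $\{K\cup\{x\}\mid x\in N\}$; see [JORS99] and [JNT07, Examples 30 and 31].

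The additional difficulty is that one language must defeat several learners, in combination with many different sets of earlier languages. Data added to defeat one learner might help another. We show that if a successful learner cannot be defeated while the earlier failures are preserved, then $A$ computes a diagonally non-recursive function.

**Proof.** We prove both parts together. Let $M_0,M_1,\dots$ be a standard enumeration of the partial $A$-recursive functions from SEQ to $N$.

*Shared blocks.* Group the blocks into *columns*
$$C_{j,y}=\bigcup_{t\in N}B_{\langle j,y,t\rangle}.$$
Call $y$, and each column $C_{j,y}$, *free* if $\varphi_y(y)$ is undefined.

Let $k=\langle j,y,t\rangle$, and let $S$ be a nonempty finite set. The block $B_k$ is *shared by $S$* if $\max(S)=j$ and, for some $u$ and $v$,
$$\varphi_y(y)=\langle u,v\rangle,\qquad D_u=S,\qquad t\notin D_v .$$
In that case the *share* of each $i\in S-\{j\}$ is $\{b(k,i)\}$. The share of $j$ is the rest of $B_k$, which contains $b(k,j)$. A block is shared by at most one set, and no block of a free column is shared.

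Let $G_i$ be the union of the shares of $i$ in all blocks shared by a set $S$ such that $i\in S$, and either $i<\max(S)$ or $S\notin\Delta$.

The sets $G_i$ are pairwise disjoint and meet only shared blocks. Each is r.e., because its definition consults $\Delta$ only on subsets of $\{0,\dots,i\}$. Each is infinite, as one sees by taking $y$ with $\varphi_y(y)=\langle u,0\rangle$ and $D_u=\{i,i+1\}$.

**Claim 12** *A block shared by a non-face $S$ is included in $\bigcup_{i\in S}G_i$. If $S'$ is a face, then $\bigcup_{i\in S'}G_i$ includes no block.*

**Proof.** The first assertion follows from the definition of $G_i$. Suppose that $B_k\subseteq\bigcup_{i\in S'}G_i$. Then $B_k$ is shared by some $S$. Each $i\in S$ has a nonempty share, which no $G_{i'}$ with $i'\ne i$ meets. Hence $S\subseteq S'$. Moreover, the share of $\max(S)$ must have been put into $G_{\max(S)}$, so $S\notin\Delta$. Thus $S'\notin\Delta$. □

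*The form of the languages.* Stage $j$ defines $L_j=G_j\cup Y_j$ and a grammar $p_j$ for $L_j$, so that
$$Y_j\text{ lies in finitely many free columns }C_{j,y}\text{ and includes exactly }2^{p_j}\text{ blocks.}\tag{1}$$

Any such sequence is a $\Delta$-system. Indeed, a free column $C_{j,y}$ meets no $G_i$, and no $Y_i$ with $i\ne j$. A column that is not free meets no $Y_i$. So the languages are pairwise disjoint, and the $p_j$ are distinct. By Claim 12, for a face $S$ the number of blocks included in $L(S)$ is $\sum_{j\in S}2^{p_j}$. This is the canonical index of $\{p_j\mid j\in S\}$.

During stage $j$ we maintain a language $X=G_j\cup Y$. Here $Y$ lies in the columns $C_{j,y}$ for finitely many free numbers $y$, called *used*, and $Y$ includes a finite number $m$ of blocks.

Let $y$ be free and unused, and let $Z$ be a recursive subset of $\{b(\langle j,y,t\rangle,0)\mid t\in N\}$. The Recursion Theorem effectively gives an index $q$ such that, with $p=pad(q,m)$,
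$$W_q=X\cup Z\cup\bigcup_{t<2^p-m}B_{\langle j,y,t\rangle}.$$
To *extend $X$ by $Z$ in column $y$* means to replace $X$ by $W_p=W_q$ and to declare $y$ used. Since $2^p>m$ and every block has at least two elements, the new $Y$ includes exactly $2^p$ blocks. An extension adds only elements of $C_{j,y}$, and afterwards
$$X\cap C_{j,y}=^*Z.\tag{2}$$

*Tasks and moves.* A *task* of stage $j$ is a pair $r=(e,S)$, where $e\le j$ and $S$ is a non-face with $\max(S)=j$. There are finitely many tasks. For the current value of $X$, put
$$U_r=X\cup L(S-\{j\}).$$

For $\sigma\in\mathrm{SEQ}$ and $c,y\in N$, let $Q(e,\sigma,c,y)$ be the set of all $\tau\in\mathrm{SEQ}$ such that $M_e(\sigma\tau)$ is defined and the following holds.

- In part (a): $W_{M_e(\sigma\tau)}$ meets more than $c$ blocks of $C_{j,y}$ that are disjoint from $content(\sigma\tau)$.
- In part (b): $M_e(\sigma\tau)>c$.

These sets are uniformly r.e. in $A$. A set $Q\subseteq\mathrm{SEQ}$ is *silent on* $U$ if no member of $Q$ is over $U$.

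During the stage some tasks $r$ are declared *finished* and receive a set $Q_r\subseteq\mathrm{SEQ}$. A *move* is a tuple $(r,\sigma,c,y)$ satisfying the following conditions.

- (M1) $r=(e,S)$ is unfinished, $\sigma$ is over $U_r$, and $y$ is free and unused.
- (M2) $Q(e,\sigma,c,y)$ is silent on $U_r\cup C_{j,y}$.
- (M3) For every finished task $r'$, the set $Q_{r'}$ is silent on $U_{r'}\cup C_{j,y}$.

With a move we associate a recursive set $Z$. In part (a), let
$$Z=\{b(\langle j,y,t\rangle,0)\mid t\in N\}.$$
In part (b), let $Z_d=\{b(\langle j,y,\langle d,s\rangle\rangle,0)\mid s\in N\}$ and
$$Z=\bigcup\{Z_d\mid d\le c\text{ and }W_d\cap Z_d\text{ is finite}\}.$$

In both parts,
$$\text{if }\tau\notin Q(e,\sigma,c,y)\text{ and }M_e(\sigma\tau)\text{ is defined, then }W_{M_e(\sigma\tau)}\cap C_{j,y}\ne^*Z.\tag{3}$$
In part (a) this holds because the intersection is finite and $Z$ is infinite. In part (b), $d=M_e(\sigma\tau)$ is at most $c$, and exactly one of $W_d\cap Z_d$ and $Z\cap Z_d$ is infinite.

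> **Stage $j$.**
>
> 1. Let $X=G_j$, with no number used and no task finished. Extend $X$ by $\emptyset$ in column $y$, for the least free $y$.
> 2. While a move exists, take the least move $(r,\sigma,c,y)$, where $r=(e,S)$. Extend $X$ by the associated set $Z$ in column $y$. Declare $r$ finished, with $Q_r=Q(e,\sigma,c,y)$.
> 3. Let $L_j=X$, and let $p_j$ be the grammar $p$ produced by the last extension.

Each move finishes a new task, so the stage ends. Its result satisfies (1).

**Claim 13** *Once $r=(e,S)$ is finished, the following hold for the rest of the stage: $Q_r$ is silent on $U_r$, and $M_e$, if total, does not $\mathbf{TxtBc}^*$-identify $U_r$.*

**Proof.** Let $(r,\sigma,c,y)$ be the move that finished $r$, with associated set $Z$. By (M2), $Q_r$ is silent on $U_r$ after this move. By (M3), every later move preserves this.

Later moves use other columns, and no $L_i$ with $i<j$ meets $C_{j,y}$. So (2) gives $U_r\cap C_{j,y}=^*Z$ for the rest of the stage. If $M_e$ is total, then (3) gives $W_{M_e(\sigma\tau)}\ne^*U_r$ for every $\tau$ over $U_r$. Since $\sigma$ is over $U_r$, some text for $U_r$ begins with $\sigma$, and $M_e$ fails on it. □

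**Claim 14** *Suppose that, at some test of the loop in stage $j$, there is a task $r=(e,S)$ such that $M_e$ is total and identifies $U_r$, under $\mathbf{TxtBc}^{bd}$ in part (a) or under $\mathbf{TxtFex}^*$ in part (b). Then a move exists.*

**Proof.** By Claim 13, $r$ is unfinished. Take $\sigma$ and $c$ from Lemma 2(a) or (b), respectively, for $M_e$ and $U_r$. Suppose that $(r,\sigma,c,y)$ is a move for no $y$. We define an $A$-recursive diagonally non-recursive function $f$.

For the finitely many used $y$, let $f(y)=0$. These numbers are free, so they need no further attention. For every unused $y$, the failure of (M1), (M2) or (M3) means that at least one of the following events holds. Each event is r.e. in $A$, uniformly in $y$. Search for all of them in parallel, and define $f(y)$ from the first one found.

*Event 1: $\varphi_y(y)$ is defined.* Let $f(y)$ be the least element of $\{0,1\}$ different from $\varphi_y(y)$.

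*Event 2: for a finished task $r'=(e',S')$, some $\tau\in Q_{r'}$ is over $U_{r'}\cup C_{j,y}$.* Let $f(y)=\langle u,0\rangle$, where $D_u=S'$.

If $\varphi_y(y)=f(y)$, then every block of $C_{j,y}$ is shared by $S'$. By Claim 12, $C_{j,y}\subseteq U_{r'}$. Thus $\tau$ is over $U_{r'}$, contrary to Claim 13.

*Event 3: some $\tau\in Q(e,\sigma,c,y)$ is over $U_r\cup C_{j,y}$.* Let $u$ be such that $D_u=S$.

In part (b), let $f(y)=\langle u,0\rangle$. If $\varphi_y(y)=f(y)$, then $C_{j,y}\subseteq U_r$ as before. So $\tau$ is over $U_r$ and $M_e(\sigma\tau)>c$, contrary to the choice of $\sigma$ and $c$.

In part (a), enumerate $W_{M_e(\sigma\tau)}$ to find a set $D_v$ of $c+1$ numbers $t$ such that $B_{\langle j,y,t\rangle}$ meets $W_{M_e(\sigma\tau)}$ and is disjoint from $content(\sigma\tau)$. Let $f(y)=\langle u,v\rangle$, and suppose that $\varphi_y(y)=f(y)$. The blocks of $C_{j,y}$ with $t\notin D_v$ are then shared by $S$, and so are included in $U_r$. Since $\tau$ avoids the other blocks of the column, $\tau$ is over $U_r$. The blocks with $t\in D_v$ are not shared and do not lie in a free column, so they are disjoint from $U_r$. Hence $W_{M_e(\sigma\tau)}$ has at least $c+1$ elements outside $U_r$, contrary to the choice of $\sigma$ and $c$.

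Thus $f$ is total, $A$-recursive and diagonally non-recursive. In part (a) this contradicts the hypothesis on $A$. In part (b), each value of $f$ is $0$, $1$, or $\langle u,0\rangle$ with $D_u\subseteq\{0,\dots,j\}$. So $f$ has finite range, and $A$ is PA by Theorem 4, again a contradiction. □

When stage $j$ ends, no move exists, and $U_{(e,S)}=L(S)$ for every task $(e,S)$. By Claim 14, a total $M_e$ therefore fails on $L(S)$ for every non-face $S$ with $\max(S)\ge e$. Only subsets of $[0,e)$ remain, and there are finitely many of them.

Finally, suppose that $\Delta$ is recursive. Then the list of tasks and a grammar for $G_j$ can be computed from $j$. Given the current indices, (M1)–(M3) can be decided with oracle $A'$, so the existence of a move can be decided with $A''$. Freeness of $y$ and finiteness of $W_d\cap Z_d$ can also be decided with $A''$. Extensions are effective in these data. Hence $j\mapsto p_j$ is $A''$-recursive. ∎

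**Corollary 15** *Let $\mathcal L$ be the class of Theorem 10.*

*(a) Every infinite subclass of $\mathcal L$ belongs to $\mathbf{DU}^n\mathbf{TxtEx}-\mathbf U^{n+1}\mathbf{TxtEx}$.*

*(b) A subclass of $\mathcal L^*-\mathcal L^n$ is $\mathbf{TxtEx}$-identifiable by a machine if and only if it is finite.*

*(c) For every finite team of machines, all but finitely many languages in $\mathcal L^*-\mathcal L^n$ are $\mathbf{TxtBc}^{bd}$-identified by no member of the team.*

**Proof.** All three parts follow from Theorem 10 and the standard fact that every finite class of languages is $\mathbf{TxtEx}$-identifiable. ∎

Some closure hypothesis on $\Delta$ is needed in Theorem 11. Suppose that, for a fixed $i$, infinitely many $S\notin\Delta$ satisfy $S\cup\{i\}\in\Delta$. A machine can mix $L_i$ into its input, run the discerning learner, and discard the grammar that enumerates a fixed element of $L_i$. It then identifies $L(S)$ for all these $S$.

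## 5 Sufficient Conditions for Learning Infinitely Many Larger Unions

Throughout this section, let $\mathcal L$ be an infinite disjoint class, and let $M$ be a machine that $\mathbf{TxtEx}$-identifies $\mathcal L^n$. Fix distinct $L_0,L_1\in\mathcal L$. Let $\mathcal V$ be the infinite class of unions of exactly $n$ members of $\mathcal L-\{L_0,L_1\}$. For $i\in\{0,1\}$, let $h_i$ be a recursive function with $W_{h_i(p)}=L_i\cup W_p$.

### 5.1 Oracles of PA Degree

**Theorem 16** *If $A$ is PA, there are $A$-machines $M'_0$ and $M'_1$ with the following property. For every $V\in\mathcal V$, there is $i\in\{0,1\}$ such that $M'_i$ $\mathbf{TxtEx}$-identifies $L_i\cup V$.*

**Proof.** Define a partial recursive function $\psi$ as follows. On input $u$, enumerate $L_0$ and $L_1$ until an element of $D_u$ appears. If it appears in $L_i$, let $\psi(u)=i$.

This function has a total $A$-recursive extension $\gamma$ with values in $\{0,1\}$. To obtain one, take a recursive $\eta$ such that $\varphi_{\eta(u)}$ computes $\psi(u)$ on every input. Put $\gamma(u)=1-f(\eta(u))$, where $f\le_TA$ is $\{0,1\}$-valued and diagonally non-recursive.

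Let $V\in\mathcal V$. If $D_u\subseteq L_i\cup V$, then $D_u$ is disjoint from $L_{1-i}$. If it also meets $L_i$, then $\gamma(u)=\psi(u)=i$. Consequently the set
$$V_i=\bigcup\{D_u\mid D_u\subseteq L_i\cup V\text{ and }\gamma(u)\ne i\}$$
is a subset of $V$.

On a text for $L_i\cup V$, the machine $M'_i$ uses $\gamma$ to produce longer and longer initial segments of a text for $V_i$. It runs $M$ on these segments and applies $h_i$ to the conjectures. It succeeds whenever $V_i=V$.

For each $s$, let $D_{u_s}=V\cap[0,s)$. For some $i\in\{0,1\}$ we have $\gamma(u_s)\ne i$ for infinitely many $s$. For this $i$, $V_i=V$. ∎

**Corollary 17** *For every $n\in N^+$ and every oracle $A$, the following are equivalent.*

*(a) $A$ is not PA.*

*(b) There is an infinite disjoint class in $\mathbf{DU}^n\mathbf{TxtEx}$ such that every $A$-machine $\mathbf{TxtFex}^*$-identifies only finitely many finite unions of more than $n$ members.*

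*(c) There is an infinite disjoint class in $\mathbf U^n\mathbf{TxtEx}$ such that every $A$-machine $\mathbf{TxtEx}$-identifies only finitely many unions of exactly $n+1$ members.*

**Proof.** Theorem 11(b) and Proposition 9 show that (a) implies (b). Clearly (b) implies (c). If $A$ is PA, then one of the two machines of Theorem 16 identifies infinitely many unions of exactly $n+1$ members. So (c) implies (a). ∎

For $\mathbf{TxtBc}^{bd}$, Theorems 11 and 16 settle all oracles except those that are DNR but not PA. We leave that case open.

### 5.2 Conditions on the Criterion and on the Class

A *mind change* of $M$ along $\sigma$ is a number $s<|\sigma|$ with $M(\sigma[s])\ne M(\sigma[s+1])$. Part (a) below uses the device of letting a conjecture correct itself while it is being enumerated, which is familiar from Harrington's theorem in [CS83].

**Proposition 18**

*(a) Some machine $\mathbf{TxtBc}^*$-identifies $L_0\cup V$ for every $V\in\mathcal V$.*

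*(b) If $L_0$ is recursive, some machine $\mathbf{TxtEx}$-identifies $L_0\cup V$ for every $V\in\mathcal V$.*

*(c) If a constant bounds the number of mind changes of $M$ on texts for members of $\mathcal L^n$, some machine $\mathbf{TxtEx}$-identifies $L_0\cup V$ for infinitely many $V\in\mathcal V$.*

*(d) If $\mathcal L=\{W_{g(i)}\mid i\in N\}$ with $g\le_TK$, some machine $\mathbf{TxtEx}$-identifies every union of exactly $n+1$ members of $\mathcal L$.*

**Proof.** Fix a grammar $p$ for $L_0$. Let $\sigma^s$ result from $\sigma$ by replacing the elements of $W_{p,s}$ by $\#$. Let $\sigma^\infty$ result from replacing all elements of $L_0$ by $\#$. If $T$ is a text for $L_0\cup V$, then the sequences $T[m]^\infty$ are the initial segments of a text for $V$.

(a) On input $\sigma$, output a grammar for $L_0\cup\bigcup_sW_{M(\sigma^s),s}$. Since $\sigma^s=\sigma^\infty$ for all large $s$, this set is a finite variant of $L_0\cup W_{M(\sigma^\infty)}$.

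(b) On input $\sigma$, output $h_0(M(\sigma^\infty))$.

(c) For $V\in\mathcal V$, let $\mu(V)$ be the largest number of mind changes of $M$ along a sequence over $V$. Choose $m$ such that $\mu(V)=m$ for infinitely many $V$, and consider any such $V$. If $\sigma$ is over $V$ and has $m$ mind changes, then $M$ makes no further mind change on a text for $V$ beginning with $\sigma$. Hence $W_{M(\sigma)}=V$.

On input $T[s]$, search the first $s$ members of SEQ for the first $\sigma$ that has $m$ mind changes and is over $content(T[s])-W_{p,s}$. Output $h_0(M(\sigma))$, or $0$ if there is none. On a text for $L_0\cup V$, the test for each fixed $\sigma$ stabilizes. So the search converges to the first sequence over $V$ with $m$ mind changes.

(d) Let $T$ be a text for a union of exactly $n+1$ members. Call a tuple $(i_0,x_0,\dots,i_n,x_n)$ *good* if all $x_l$ lie in $content(T)$, and $x_l\in W_{g(i_{l'})}$ holds exactly when $l=l'$. Good tuples exist. By disjointness, the languages $W_{g(i_l)}$ of a good tuple are the components of $content(T)$.

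Take a recursive approximation $g_s$ converging to $g$. On input $T[s]$, test the first $s$ tuples using $content(T[s])$ and the sets $W_{g_s(i),s}$. For the first tuple that passes, output a grammar for $\bigcup_lW_{g_s(i_l)}$ computed from $g_s(i_0),\dots,g_s(i_n)$. Output $0$ if none passes. Each test converges to the correct answer, so the output converges to a correct grammar. ∎

Thus $\mathbf{TxtBc}^{bd}$ cannot be replaced by $\mathbf{TxtBc}^*$ in Theorem 10, and $K'$ cannot be replaced by $K$. Every witness to that theorem consists of non-recursive languages and requires unboundedly many mind changes.

## 6 Recursive Languages that Witness the Hierarchy for Arbitrary Oracles

In Theorem 16 and Proposition 18(a)–(c), the learner exploits a fixed language that occurs in the union. We now show that such unions can be made the only exceptions, even for non-computable learners.

The construction combines the locking sequence argument [Gol67, BB75] with conditions consisting of a finite set and infinite reservoirs, in the manner of Mathias forcing.

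**Theorem 19** *Let $\Delta$ be a complex, and let $M_0,M_1,\dots$ be any sequence of learners. There is a $\Delta$-system of recursive languages such that $L(S)\notin\mathbf{TxtBc}^*(M_e)$ whenever $S$ is a non-face and $\min(S)\ge e$.*

**Proof.** Before stage $j$, we have pairwise disjoint infinite recursive languages $L_i$ with grammars $p_i$, for $i<j$. They satisfy Definition 8 for all faces included in $[0,j)$.

We also have pairwise disjoint infinite recursive sets $R_j(P)\subseteq\{k\mid k\ge j\}$, one for each $P\subseteq[0,j)$. For $k\in R_j(P)$ and $i<j$, they satisfy
$$B_k\cap L_i=\begin{cases}\{b(k,i)\}&\text{if }i\in P,\\ \emptyset&\text{otherwise.}\end{cases}\tag{4}$$
Initially $R_0(\emptyset)=N$. Put $B^j_k=B_k-L([0,j))$. For $k\in R_j(P)$, this set contains $b(k,j)$ and $b(k,j+1)$.

In stage $j$, the letter $P$ ranges over the subsets of $[0,j)$. A *condition* consists of infinite recursive sets $R(P)\subseteq R_j(P)-\{j\}$ and a finite set
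$$F\subseteq\bigcup_P\bigcup_{k\in R_j(P)}B^j_k$$
that is disjoint from $B_k$ for every $k\in\bigcup_PR(P)$. A language $X$ *fits* the condition if
$$F\subseteq X\subseteq F\cup\bigcup_P\bigcup_{k\in R(P)}B^j_k\tag{5}$$
and, for each $P$, infinitely many $k\in R(P)$ satisfy $B^j_k\subseteq X$.

*Step 1: defeating $M_0,\dots,M_j$.* Start with $F=\emptyset$ and $R(P)=R_j(P)-\{j\}$. Treat $e=0,\dots,j$ in turn. If no language in $\mathbf{TxtBc}^*(M_e)$ fits the current condition, leave the condition unchanged.

Otherwise choose such a language $X$, take $\sigma$ from Lemma 2(c), and let $F'=F\cup content(\sigma)$. For each $P$, the set
$$E(P)=\{k\in R(P)\mid B^j_k\subseteq X\text{ and }B_k\cap F'=\emptyset\}$$
is infinite and r.e. Choose an infinite recursive $R'(P)\subseteq E(P)$ with $E(P)-R'(P)$ infinite. The new condition consists of $F'$ and the sets $R'(P)$.

Let $X'$ fit the new condition. Then $content(\sigma)\subseteq X'\subseteq X$, and $X-X'$ is infinite. On a text for $X'$ beginning with $\sigma$, almost all conjectures of $M_e$ are for finite variants of $X$. Hence $X'\notin\mathbf{TxtBc}^*(M_e)$.

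Such an $X'$ also fits the old condition. So at the end of this step we have a condition, again written $F$ and $R(P)$, such that
$$\text{no language fitting it lies in }\mathbf{TxtBc}^*(M_e)\text{ for any }e\le j.\tag{6}$$

*Step 2: defining $L_j$.* Split each $R(P)$ into three infinite recursive sets $R^0(P)$, $R^1(P)$ and $R^2(P)$. Put
$$R_{j+1}(P)=R^0(P),\qquad R_{j+1}(P\cup\{j\})=R^1(P).$$
If $P\cup\{j\}$ is a non-face, let $H_j(P)=R^2(P)$. If it is a face, let $H_j(P)$ consist of the first $a_P$ elements of $R^2(P)$, where $a_P$ is chosen below. Define
$$L_j=F\ \cup\ \Big\{b(k,j)\ \Big|\ k\in\bigcup_PR^1(P)\Big\}\ \cup\ \bigcup_P\bigcup_{k\in H_j(P)}B^j_k.\tag{7}$$
For any choice of the numbers $a_P$, this language is infinite, recursive and disjoint from the earlier ones, and (4) holds for $j+1$.

Suppose that $P\cup\{j\}$ is a face. Let $m_P$ be the number of blocks included in $L(P)\cup F$. It is finite, because $P$ is a face and $F$ is finite.

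Any further block $B_k$ included in $L(P\cup\{j\})$ meets $L_j-F$. So $k\in R^1(P')$ or $k\in H_j(P')$ for some $P'\subseteq[0,j)$. The first case is impossible, since $b(k,j+1)$ would be missing. For $k\in H_j(P')$, (4) shows that $B_k\subseteq L(P\cup\{j\})$ exactly when $P'\subseteq P$. In that case $P'\cup\{j\}$ is a face, and $B_k$ is not counted in $m_P$. Hence $L(P\cup\{j\})$ includes exactly
$$m_P+\sum_{P'\subseteq P}a_{P'}\tag{8}$$
blocks.

Given a number $p$, define $a_P$ for the faces $P\cup\{j\}$ by induction on the size of $P$:
$$z_P=m_P+\sum_{P'\subset P}a_{P'},\qquad q_P=pad\Big(p,\ z_P+\sum_{i<j}p_i\Big),\qquad a_P=2^{q_P}+\sum_{i\in P}2^{p_i}-z_P .$$
Each $a_P$ is positive, since $q_P>z_P$. Apart from $p$, these equations and (7) involve only finitely many fixed numbers and recursive sets. So the Recursion Theorem gives a number $p=p_j$ that is a grammar for the resulting language $L_j$.

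With this choice, (8) equals $2^{q_P}+\sum_{i\in P}2^{p_i}$. This is the canonical index of $\{q_P\}\cup\{p_i\mid i\in P\}$, and $q_P$ is a grammar for $L_j$. Thus Definition 8 holds for $P\cup\{j\}$. This completes stage $j$, and the resulting sequence is a $\Delta$-system.

*Verification.* Let $S$ be a non-face, with $j=\min(S)$ and $l=\max(S)$. By (6), it suffices to show that $L(S)$ fits the final condition $F$, $R(P)$ of stage $j$.

By induction on $i>j$, for every $P'\subseteq[0,i)$ we have
$$R_i(P')\subseteq R(P'\cap[0,j)).\tag{9}$$
Each $L_i$ with $i>j$ lies in the sets $B^i_k\subseteq B^j_k$ with $k\in\bigcup_{P'}R_i(P')$. Together with (7) and (9), this gives (5) for $X=L(S)$.

Now fix $P\subseteq[0,j)$. Since $P\cup S$ is a non-face, the set $H_l((P\cup S)-\{l\})$ is infinite. It is a subset of $R(P)$, by definition if $l=j$ and by (9) if $l>j$. For each of its elements $k$, equations (4) and (7) at stage $l$ give $B_k\subseteq L(P\cup S)$. Hence $B^j_k\subseteq L(S)$, and $L(S)$ fits the condition. ∎

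**Corollary 20** *For every $n\in N^+$ and every oracle $A$, there is an infinite disjoint class $\mathcal L\in\mathbf{DU}^n\mathbf{TxtEx}$ of recursive languages with the following property. For every finite team of $A$-machines, there is a finite $\mathcal F\subseteq\mathcal L$ such that no member of the team $\mathbf{TxtBc}^*$-identifies any finite union of more than $n$ languages from $\mathcal L-\mathcal F$.*

**Proof.** Apply Theorem 19 to $\Delta_n$ and a list of all $A$-machines, and use Proposition 9. For a team whose members occur among $M_0,\dots,M_e$, take $\mathcal F=\{L_i\mid i<e\}$. ∎

In particular, no infinite subclass of $\mathcal L$ has all its unions of $n+1$ members $\mathbf{TxtBc}^*$-identified by an $A$-machine. The exceptional unions are unavoidable. By the argument of Proposition 18(b), for each $L\in\mathcal L$ some machine identifies all unions of $n+1$ members that have $L$ as a component.
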